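# Recovering Cosine Similarity from Higher Order Count Sketch Hashcodes

Claude

*Autonomous unpublished manuscript*

## Abstract

The hash function HCS-SRP of Verma and Pratap reshapes a vector into an $N$-order tensor, applies a count sketch with $k$ buckets along each mode, and keeps the $m=k^N$ signs. We ask whether two such hashcodes determine the cosine similarity of their inputs. Their Hamming distance is not a consistent estimator: the collision probability of a bit is not a function of the angle, contrary to the published analysis. We show that the similarity can nevertheless be recovered. For fixed $N$, our decoder has additive error $\tilde O(m^{-1/(2N)})$, runs in time polynomial in $m$, and reads nothing except the two hashcodes. The guarantee covers all sufficiently flat inputs, and all inputs if the count sketches are replaced by Gaussian matrices. The error does not depend on dimension or rank, and it is optimal up to logarithmic factors. In contrast, no rehashing of the hashcode is locality sensitive at small angles with an approximation factor below $\sqrt N$.

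## 1. Introduction

Binary hashcodes have two uses in similarity search. They assign points to the buckets of a locality sensitive hashing (LSH) index [1], and they replace the points when similarities are estimated. Sign random projection (SRP) [2] supports both uses, because each of its bits separates two vectors at angle $\theta$ with probability $\theta/\pi$. However, an $m$-bit SRP hashcode of a $d$-dimensional vector takes $O(md)$ time and space.

Verma and Pratap [3] proposed HCS-SRP, which takes the signs of a higher order count sketch (HCS) [4, 5]. It needs $O(d)$ time and $O(Nd^{1/N})$ space. They state that its bits asymptotically behave like independent SRP bits. This statement fails even for inputs with $\pm1$ coordinates (Corollary 16). We therefore ask a more basic question: *do two HCS-SRP hashcodes contain enough information to recover the angle at all?*

The difficulty is visible for $N=2$, where a hashcode is a $k\times k$ array of signs. Each row is essentially an SRP hashcode of a random combination of the rows of the input matrix. Comparing rows reveals the angles between these combinations. Their lengths are lost, although the inner product of the inputs depends on them.

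Our idea is to take geometric means, in which the unknown lengths collect into a single factor that cancels on normalization. The resulting formula turns the cosines after $j$ modes have been compressed into the cosines after $j-1$ modes. We show that it amplifies errors by only a polylogarithmic factor, so we can apply it $N$ times. Our contributions are the following.

- We give a decoder (Definition 6) with error $\tilde O(k^{-1/2})=\tilde O(m^{-1/(2N)})$ for fixed $N$. With Gaussian matrices along the modes, this holds for every pair of inputs (Theorem 10). For HCS-SRP, it holds when no slice of either input is heavy (Corollary 13).
- We show that every decoder has error $\Omega(m^{-1/(2N)})$, even if it knows the hash functions (Theorem 18).
- We show that the LSH guarantee of SRP cannot be restored by post-processing. For small angles and approximation factor $c$, any hash computed from the HCS-SRP hashcode has exponent at least $\min\{1,\sqrt N/c-o(1)\}$ (Theorem 19). SRP achieves $1/c$.

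Our aim is to determine what these hashcodes retain. We have not optimized constants, and we report no experiments.

## 2. Related work

This section compares our results with the closest earlier work. Table 1 collects the error bounds.

**Binary codes with Kronecker structure:** Gong *et al.* [6] used the signs of a bilinear projection as binary codes, and Zhang *et al.* [7] used Kronecker products with more factors. Both evaluate retrieval quality empirically. Kim and Choi [8] analyze a different bilinear code, based on random Fourier features, and bound its expected Hamming distance above and below under a spectral assumption. The analyses in [3, 9] aim to show that tensor projections are asymptotically Gaussian. We know of no earlier consistent estimator of the angle between arbitrary tensors from the signs of a Kronecker projection.

**Estimation from directions:** The direction of a Gaussian vector determines its covariance up to scale, as used by Tyler [10]. Dürre, Tyler and Vogel [11] recover the covariance, up to scale, from the second moments of the direction. Our setting has two vectors that are normalized separately, and we see only noisy inner products between their directions. Geometric means were used for stable random projections by Li [12], and complex geometric means for the Cauchy distribution by Akaoka *et al.* [13].

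**Lower bounds for LSH:** O'Donnell, Wu and Zhou [14] derived LSH lower bounds from the log-convexity of noise stability. Theorem 19 applies their method with a separate noise rate for each mode.

**Table 1.** Worst-case additive error for cosine similarity from $m$ bits, with $N\ge2$ fixed and constant failure probability. The flatness $\tau$ is defined in Section 4.2.

| Hashcode | Estimator | Inputs | Error |
|---|---|---|---|
| SRP | Hamming distance [2] | all | $O(m^{-1/2})$ |
| HCS-SRP | Hamming distance (Remark 17) | $\pm1$ | $\Omega(1)$ |
| Gaussian code | ours (Theorem 10) | all | $\tilde O(m^{-1/(2N)})$ |
| HCS-SRP | ours (Corollary 13) | $\tau=o(m^{-10})$ | $\tilde O(m^{-1/(2N)})$ |
| HCS-SRP | any (Theorem 18) | $\pm1$ | $\Omega(m^{-1/(2N)})$ |

## 3. Notation and Background

Let $d=n^N$ and $m=k^N$, with $k\ge2$. We identify $\mathbb R^d$ with the $N$-order tensors of side $n$. Inputs $u,v$ are nonzero, and $\theta$ is their angle. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\max}$ for the largest absolute entry. A *correlation matrix* is positive semidefinite with unit diagonal. The *cosine matrix* of a list of nonzero vectors is the Gram matrix of their normalizations. The letter $C$ denotes an absolute constant that may change between occurrences, and $\iota=\sqrt{-1}$.

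### 3.1. LSH and HCS-SRP

**Definition 1 (LSH [1]).** A random hash function is $(\theta_1,\theta_2,P_1,P_2)$-*sensitive* on a set of inputs if pairs at angle at most $\theta_1$ collide with probability at least $P_1$, and pairs at angle at least $\theta_2$ collide with probability at most $P_2$. It is locality sensitive if $P_1>P_2$. Its exponent is $\ln P_1/\ln P_2$.

**Definition 2 (HCS-SRP [3]).** For $j\in[N]$, let $h_j:[n]\to[k]$ and $s_j:[n]\to\{\pm1\}$ be independent, uniformly random tables. Let $A_j\in\mathbb R^{k\times n}$ have $x$-th column $\sqrt k\,s_j(x)e_{h_j(x)}$. The hashcode of $u$ is
$$\sigma(u)=\operatorname{sgn}\big((A_1\otimes\cdots\otimes A_N)u\big)\in\{\pm1\}^{[k]^N},$$
where $\operatorname{sgn}0=-1$. If the $A_j$ instead have independent standard normal entries, we call $\sigma$ the *Gaussian code*.

The definition in [3] also allows pairwise independent tables. We use fully random ones, which fit in the same $O(Nd^{1/N})$ space.

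### 3.2. Probabilistic tools

Jointly Gaussian standard variables $\gamma,\gamma'$ with correlation $\rho$ satisfy the arcsine law (see [2]):
$$\mathbb E\operatorname{sgn}(\gamma\gamma')=\tfrac2\pi\arcsin\rho. \tag{1}$$
We use Hoeffding's inequality, and Bernstein's inequality in the following form [15]. If $\bar Y$ is the average of $k$ independent copies of $Y$, and $Y$ has subexponential norm at most an absolute constant, then
$$\|\bar Y-\mathbb EY\|_{L^{2r}}\le C\sqrt{r/k}\qquad(1\le r\le k). \tag{2}$$

**Theorem 3 (Gaussian interpolation; see [15]).** *Let $F$ be twice continuously differentiable, with $F$ and its first two derivatives of polynomial growth. Let $Z_t\sim\mathcal N(0,(1-t)\Sigma_0+t\Sigma_1)$. Then*
$$\mathbb EF(Z_1)-\mathbb EF(Z_0)=\frac12\sum_{i,l}(\Sigma_1-\Sigma_0)_{il}\int_0^1\mathbb E\,\partial_i\partial_lF(Z_t)\,dt.$$

We also need two small ball bounds. They follow from a standard determinant calculation, similar to one in [8].

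**Theorem 4.** *Let $A,B$ be matrices with $\|A\|=\|B\|=1$, and let $g$ be a standard Gaussian vector. For $t>0$,*
$$\Pr[\|Ag\|\le t]\le2t,\qquad \Pr[\|Ag\|\le t\|Bg\|]\le2t.$$
*In particular, $\mathbb E\|Ag\|^{-4/5}\le9$.*

*Proof.* For $Q\succeq0$ we have $\det(I+Q)\ge\operatorname{Tr}Q$. Hence the first probability is at most
$$e^{1/2}\,\mathbb Ee^{-\|Ag\|^2/(2t^2)}=e^{1/2}\det(I+A^TA/t^2)^{-1/2}\le2t.$$
Put $M=I-B^TB/2$, so that $0\prec M\preceq I$ and $\det M\ge1/2$. The second probability is at most
$$\mathbb Ee^{\|Bg\|^2/4-\|Ag\|^2/(4t^2)}=\det\Big(M+\frac{A^TA}{2t^2}\Big)^{-1/2}\le\Big(\det M\cdot\frac{\operatorname{Tr}(AM^{-1}A^T)}{2t^2}\Big)^{-1/2}\le2t.$$
Finally, $\mathbb E\|Ag\|^{-4/5}\le1+\int_1^\infty2x^{-5/4}dx=9$. ∎

## 4. Decoding Cosine Similarity

### 4.1. Decoding the Gaussian Code

In this subsection we define the decoder and analyze it for the Gaussian code. Theorem 7 shows that one decoding step is accurate on exact data. The main difficulty is that later steps receive perturbed data, and the formula is singular at parallel vectors. Theorem 8 proves a regularity property of the exact data, and Theorem 9 shows that this property offsets the singularity. Theorem 10 combines these results.

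**Definition 5 (Decoding functional).** For $z\in\mathbb R^{2k}$, let
$$f(z)=\prod_{i=1}^{2k}|z_i|^{1/k}\cdot\sin\Big(\frac\pi{2k}\sum_{i=1}^k\operatorname{sgn}(z_iz_{k+i})\Big).$$
For a $2k\times2k$ correlation matrix $\Gamma$, obtain $\Gamma^\circ$ by halving the two off-diagonal $k\times k$ blocks. This is a correlation matrix, being the average of $\Gamma$ and its block diagonal part. Define
$$\Phi(\Gamma)=\mathbb Ef(Z),\qquad Z\sim\mathcal N(0,\Gamma^\circ).$$

Let $I_j=\{\mathsf u,\mathsf v\}\times[k]^j$, where $\mathsf u,\mathsf v$ label the two inputs. The *children* of $p\in I_{j-1}$ are $(p,1),\dots,(p,k)\in I_j$. For a matrix $\Gamma$ indexed by $I_j$, let $\Gamma[p,q]$ be the $2k\times2k$ matrix indexed by the children of $p$ followed by those of $q$. We allow $p=q$.

**Definition 6 (Decoder).** Write the two hashcodes as one vector $\sigma\in\{\pm1\}^{I_N}$, and set $\hat\Gamma_N=\sigma\sigma^T$. For $j=N,\dots,1$, do the following.

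1. Compute $\phi_{pq}=\Phi(\hat\Gamma_j[p,q])$ for all $p,q\in I_{j-1}$.
2. Set $Q_{pq}=\phi_{pq}/\sqrt{\phi_{pp}\phi_{qq}}$ if $\phi_{pp},\phi_{qq}>0$, and $Q_{pq}=0$ otherwise.
3. Let $\hat\Gamma_{j-1}$ be a correlation matrix nearest to $Q$ in $\|\cdot\|_{\max}$.

Output the off-diagonal entry $\hat S$ of $\hat\Gamma_0$.

For $N=1$ this is the usual SRP estimator. The next theorem shows that $\Phi$ recovers an inner product from directions alone, up to one positive factor for each argument.

**Theorem 7.** *Let $U,V$ be matrices of the same shape with $\|U\|=\|V\|=1$. Let $g_1,\dots,g_k$ be independent standard Gaussian vectors, and let $\Gamma$ be the cosine matrix of $Ug_1,\dots,Ug_k,Vg_1,\dots,Vg_k$. Put $\lambda_U=\prod_i\|Ug_i\|^{1/k}$, and define $\lambda_V$ likewise. Put $\kappa=\exp(\mathbb E\ln\gamma^2)$ for $\gamma\sim\mathcal N(0,1)$. For $1\le r\le k$, with probability at least $1-3e^{-r}$, we have $\lambda_U,\lambda_V\le2$ and*
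$$\Big|\frac2\kappa\lambda_U\lambda_V\Phi(\Gamma)-\langle U,V\rangle\Big|\le C\sqrt{r/k}.$$

*Proof.* Since $\mathbb E\lambda_U^{2k}=1$, we have $\Pr[\lambda_U>2]\le4^{-k}\le e^{-r}$. The same holds for $V$.

Let $a,a'$ be jointly Gaussian standard vectors with $\mathbb E\,aa'^T=I/2$, independent of the $g_i$. For fixed $g_1,\dots,g_k$, the $2k$ variables $\langle a,Ug_i\rangle/\|Ug_i\|$ and $\langle a',Vg_i\rangle/\|Vg_i\|$ have covariance $\Gamma^\circ$. The lengths factor out of $f$, so
$$\lambda_U\lambda_V\Phi(\Gamma)=\mathbb E_{a,a'}J(a,a'),\qquad J(a,a')=f\big((\langle a,Ug_i\rangle)_i,(\langle a',Vg_i\rangle)_i\big). \tag{3}$$

Now fix $a,a'$, and put $b=U^Ta$ and $b'=V^Ta'$. These are almost surely nonzero. The pairs $\gamma_i=\langle b,g_i\rangle/\|b\|$, $\gamma_i'=\langle b',g_i\rangle/\|b'\|$ are independent over $i$, with correlation $\rho=\langle b,b'\rangle/(\|b\|\|b'\|)$. We have
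$$J(a,a')=\|b\|\|b'\|\operatorname{Im}e^X,\qquad X=\frac1k\sum_i\Big(\ln|\gamma_i\gamma_i'|+\frac{\iota\pi}2\operatorname{sgn}(\gamma_i\gamma_i')\Big).$$
By (1), $\mathbb EX=\ln\kappa+\iota\arcsin\rho$, and thus $\operatorname{Im}e^{\mathbb EX}=\kappa\rho$. Moreover,
$$|e^X-e^{\mathbb EX}|\le|X-\mathbb EX|\,(|e^X|+\kappa),\qquad |e^X|\le\frac1{2k}\sum_i(\gamma_i^2+\gamma_i'^2).$$
Both $\ln|\gamma|$ and $\gamma^2$ are subexponential. Equation (2) and the Cauchy–Schwarz inequality therefore give
$$\big\|J(a,a')-\kappa\langle b,b'\rangle\big\|_{L^r}\le C\|b\|\|b'\|\sqrt{r/k},$$
where the norm is over the $g_i$.

We have $\mathbb E_{a,a'}\langle b,b'\rangle=\langle U,V\rangle/2$ and $\mathbb E_{a,a'}\|b\|\|b'\|\le1$. By (3) and Minkowski's inequality,
$$\big\|\lambda_U\lambda_V\Phi(\Gamma)-\tfrac\kappa2\langle U,V\rangle\big\|_{L^r}\le C\sqrt{r/k}.$$
A random variable exceeds $e$ times its $L^r$ norm with probability at most $e^{-r}$, which finishes the proof. ∎

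For a $k\times k$ correlation matrix $\Gamma$ and $\delta>0$, put $\omega_{il}=\sqrt{1-\Gamma_{il}^2}+\sqrt\delta$. We call $\Gamma$ $(\delta,\Lambda)$-*regular* if
$$\Big(\frac1k\sum_l\omega_{il}\Big)\Big(\frac1k\sum_l\frac1{\omega_{il}}\Big)\le\Lambda\quad\text{for every }i. \tag{4}$$
Necessarily $\Lambda\ge1$. Informally, (4) says that if many vectors are nearly parallel to the $i$-th one, then nearly all are. The next theorem shows that Gaussian samples have this property, whatever their covariance.

**Theorem 8.** *Let $\|U\|=1$, $1\le r\le k$ and $\sqrt{r/k}\le\delta\le1$. With probability at least $1-2ke^{-r}$, the cosine matrix of $Ug_1,\dots,Ug_k$ is $(\delta,C\ln^2k)$-regular.*

*Proof.* Fix $i$ and condition on $g_i$. Let $P$ be the orthogonal projection onto $(Ug_i)^\perp$, and put $\beta=\|PU\|\le1$. If $\beta=0$, the product in (4) equals $1$. Otherwise,
$$\omega_{il}=\beta R_l+\sqrt\delta,\qquad R_l=\frac{\|PUg_l\|}{\beta\|Ug_l\|}.$$
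The $R_l$ with $l\ne i$ are independent. By Theorem 4, each of $R_l$ and $1/R_l$ exceeds $x$ with probability at most $2/x$.

Put $b=\beta+\sqrt\delta$. Then $\omega_{il}/b\le\max(1,R_l)$ and $b/\omega_{il}\le\max(1,1/R_l)$. Both ratios are also at most $M=2/\sqrt\delta\le2k^{1/4}$. For $l\ne i$, each therefore has mean at most $1+2\ln M\le C\ln k$.

By Hoeffding's inequality, the sum of either ratio over $l\neq i$ exceeds its mean by $2k$ with probability at most $e^{-8k/M^2}=e^{-2k\delta}\le e^{-r}$. The term $l=i$ is at most $M\le2k$. Outside these two events, both ratios have average at most $C\ln k$. Multiplying the averages cancels $b$, and a union bound over $i$ finishes the proof. ∎

The following theorem bounds the effect of an arbitrary perturbation of regular data.

**Theorem 9.** *Let $\Gamma,\tilde\Gamma$ be $2k\times2k$ correlation matrices with $\|\Gamma-\tilde\Gamma\|_{\max}\le\delta$, where $1/k\le\delta\le1$. If both diagonal blocks of $\Gamma$ are $(\delta,\Lambda)$-regular, then*
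$$|\Phi(\Gamma)-\Phi(\tilde\Gamma)|\le C\Lambda\,\delta\ln^2k.$$

*Proof.* We smooth $f$ and then apply Theorem 3.

*Smoothing.* Put $\nu(x)=\sqrt{x^2+k^{-8}}$, and define
$$\psi(x,y)=\ln\nu(x)+\ln\nu(y)+\frac{\iota\pi}2\frac{xy}{\nu(x)\nu(y)},\qquad F(z)=\operatorname{Im}\exp\Big(\frac1k\sum_{i=1}^k\psi(z_i,z_{k+i})\Big).$$
Write $\nu_i=\nu(z_i)$, $G=\prod_{i\le k}\nu_i^{1/k}$ and $G'=\prod_{i>k}\nu_i^{1/k}$. Then $|f|,|F|\le GG'$, and
$$G\le\frac1k\sum_{i\le k}\nu_i,\qquad G'\le\frac1k\sum_{i>k}\nu_i. \tag{5}$$
Let $Z$ have standard normal coordinates. By (5), $\mathbb E(GG')^2\le C$. Except with probability at most $2k^{-2}$, all $|Z_i|$ are at least $k^{-3}$. In that case $1\le\nu_i/|Z_i|\le1+k^{-2}$, so $|F-f|\le Ck^{-2}GG'$. Applying Cauchy–Schwarz on the exceptional event gives
$$\mathbb E|F(Z)-f(Z)|\le C/k\le C\delta.$$
It therefore suffices to prove the bound with $F$ in place of $f$.

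Direct differentiation gives $|\partial_x\psi|\le3/\nu(x)$, $|\partial_y\psi|\le3/\nu(y)$ and $|\partial_x\partial_y\psi|\le2/(\nu(x)\nu(y))$. Hence, for $i\ne l$,
$$|\partial_i\partial_lF|\le\Big(\frac9{k^2}+\frac2k\mathbf 1_{|i-l|=k}\Big)\frac{GG'}{\nu_i\nu_l}. \tag{6}$$

*Two Gaussian integrals.* Let $X,Y,W,W'$ be jointly Gaussian standard variables. Let $\rho=\mathbb EXY$ and $s=\sqrt{1-\rho^2}$. We claim that
$$\mathbb E\frac{\nu(W)}{\nu(X)}\le C\ln k,\qquad \mathbb E\frac{\nu(W)\nu(W')}{\nu(X)\nu(Y)}\le\frac{C\ln^2k}s\quad(s>0). \tag{7}$$
For every real $b$, splitting at $|X-b|=1$ shows that
$$\mathbb E\frac{1+X^2}{\nu(X-b)}\le C\ln k. \tag{8}$$
This gives the first claim, since $\mathbb E[\nu(W)\mid X]\le2(1+X^2)$. For the second, write $Y=\rho X+sY_0$, with $Y_0$ standard and independent of $X$. Then
$$\mathbb E[\nu(W)\nu(W')\mid X,Y_0]\le2(1+X^2)(1+Y_0^2),\qquad \nu(Y)\ge s\,\nu(Y_0+\rho X/s).$$
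Applying (8) first to $Y_0$ and then to $X$ proves (7).

*Interpolation.* Put $\Delta=\tilde\Gamma^\circ-\Gamma^\circ$ and $\Sigma(t)=\Gamma^\circ+t\Delta$, and let $Z\sim\mathcal N(0,\Sigma(t))$. The diagonal of $\Delta$ vanishes. By Theorem 3, we must bound
$$\sum_{i\ne l}|\Delta_{il}|\int_0^1\mathbb E|\partial_i\partial_lF(Z)|\,dt. \tag{9}$$
If $i,l$ lie in different blocks, then $|\Sigma_{il}(t)|\le1/2$. Equations (5) and (7) give $\mathbb E[GG'/(\nu_i\nu_l)]\le C\ln^2k$. By (6), these pairs contribute at most $C\delta\ln^2k$ to (9).

Now let $i,l\le k$; the second block is symmetric. Put $s_{ij}(t)=\sqrt{1-\Sigma_{ij}(t)^2}$ for $j\le k$. Since $|\Sigma_{ij}(t)^2-\Gamma_{ij}^2|\le2\delta$, we have $s_{ij}(t)\le\sqrt2\,\omega_{ij}$. Write $Z_j=\Sigma_{ij}(t)Z_i+s_{ij}(t)W_j$, with $W_j$ standard and jointly Gaussian with $Z$. The function $\nu$ is $1$-Lipschitz and increasing in $|x|$, so (5) gives
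$$G\le\nu_i+\frac{\sqrt2}k\sum_{j\le k}\omega_{ij}\,\nu(W_j).$$
Let $\bar\omega_i=\frac1k\sum_{j\le k}\omega_{ij}$. Using (5) for $G'$, and then (7), we obtain
$$\mathbb E\frac{GG'}{\nu_i\nu_l}\le C\ln k+C\ln^2k\,\frac{\bar\omega_i}{s_{il}(t)}. \tag{10}$$
We may omit pairs with $\Delta_{il}=0$. For the others, $s_{il}(t)>0$ on $(0,1)$, and
$$\int_0^1\frac{|\Delta_{il}|}{s_{il}(t)}\,dt=|\arcsin\tilde\Gamma_{il}-\arcsin\Gamma_{il}|\le\frac{C\delta}{\omega_{il}}. \tag{11}$$
Indeed, if $1-\Gamma_{il}^2\ge4\delta$, then $s_{il}(t)^2\ge(1-\Gamma_{il}^2)/2\ge\omega_{il}^2/5$. Otherwise $\omega_{il}\le3\sqrt\delta$, and we use $|\arcsin x-\arcsin y|\le C\sqrt{|x-y|}$.

By (6), (10) and (11), this block contributes to (9) at most
$$C\delta\ln k+C\delta\ln^2k\cdot\frac1k\sum_{i\le k}\bar\omega_i\Big(\frac1k\sum_{l\le k}\frac1{\omega_{il}}\Big)\le C\Lambda\delta\ln^2k,$$
where the last step is (4). ∎

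We can now prove the guarantee for the decoder.

**Theorem 10.** *For all $n$, all nonzero $u,v\in\mathbb R^{n^N}$ and all $\eta\in(0,1)$, the decoder applied to the Gaussian codes of $u$ and $v$ satisfies*
$$|\hat S-\cos\theta|\le C^N(\ln k)^{4(N-1)}\sqrt{\frac{\ln(m/\eta)}k} \tag{12}$$
*with probability at least $1-\eta$.*

*Proof.* For $p=(\mathsf u,l_1,\dots,l_j)$, let $T_p$ be the tensor obtained by contracting mode $i$ of $u$ with row $l_i$ of $A_i$, for each $i\le j$. Define $T_p$ similarly for the label $\mathsf v$. All these tensors are nonzero almost surely. Let $\Gamma_j$ be the cosine matrix of $(T_p)_{p\in I_j}$. Then $\Gamma_N=\hat\Gamma_N$, and the off-diagonal entry of $\Gamma_0$ is $\cos\theta$.

Put $r=\ln(7m^2/\eta)$. For a large absolute constant $C_1$, set
$$\delta_N=0,\qquad\delta_j=C_1\sqrt{r/k}\,(C_1\ln^4k)^{N-1-j}\quad(0\le j<N).$$
It suffices to bound the error by $2\delta_0$. This is trivial if $\delta_0>1$, so assume $\delta_0\le1$. Then $r\le k$, and $\sqrt{r/k}\le\delta_j\le1$ for $j<N$.

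Fix $j\in[N]$ and condition on $A_1,\dots,A_{j-1}$. For $p\in I_{j-1}$, view $T_p/\|T_p\|$ as a matrix $U_p$ with columns indexed by mode $j$. Its children are $T_{(p,i)}=\|T_p\|\,U_pg_i$, where $g_i$ is row $i$ of $A_j$. Apply Theorem 7 to every pair $(U_p,U_q)$. If $j<N$, also apply Theorem 8 to every $U_p$ with $\delta=\delta_j$. The total failure probability is at most
$$\sum_{j=1}^N(12k^{2j-2}+4k^j)e^{-r}\le7m^2e^{-r}=\eta.$$

Suppose that no failure occurs. We show that $\|\hat\Gamma_j-\Gamma_j\|_{\max}\le\delta_j$ by downward induction on $j$. Assume the bound at level $j$, and put $B_{pq}=\frac2\kappa\lambda_{U_p}\lambda_{U_q}\phi_{pq}$. Theorem 7, together with Theorems 8 and 9 when $j<N$, gives
$$\|B-\Gamma_{j-1}\|_{\max}\le\varepsilon:=C\big(\sqrt{r/k}+\delta_j\ln^4k\big).$$
This constant $C$ does not depend on $C_1$, so we may choose $C_1$ such that $8\varepsilon\le\delta_{j-1}\le1$. In particular, $B_{pp}>0$. The unknown factors cancel in Step 2 of the decoder, giving $Q_{pq}=B_{pq}/\sqrt{B_{pp}B_{qq}}$. Hence
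$$\|Q-\Gamma_{j-1}\|_{\max}\le\frac{2\varepsilon}{1-\varepsilon}\le4\varepsilon.$$
Since $\Gamma_{j-1}$ is a correlation matrix, Step 3 at most doubles this error. This completes the induction. ∎

**Remark 11.** Errors of $1/k$ in Steps 1 and 3 change only the constants in this proof. Since $\mathbb Ef(Z)^2\le C$, each value of $\Phi$ can be estimated to this accuracy by a median of sample means. Step 3 is a semidefinite program. The decoder therefore runs in time polynomial in $m$ and $\ln(1/\eta)$, independently of $d$.

### 4.2. Decoding HCS-SRP

In this subsection we transfer Theorem 10 to count sketch matrices. A *slice* of a tensor is the subarray obtained by fixing one index. Let $\tau(u)$ be the largest fraction of $\|u\|^2$ carried by a slice, and put $\tau=\max\{\tau(u),\tau(v)\}$.

The next theorem shows that, for small $\tau$, the correct limit of HCS-SRP is the Gaussian code. Its proof is the Lindeberg replacement argument, as in [16].

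**Theorem 12.** *The laws of $(\sigma(u),\sigma(v))$ under HCS-SRP and under the Gaussian code are at total variation distance at most $C^N(m^{10}\tau)^{1/6}$.*

*Proof.* Normalize $\|u\|=\|v\|=1$, and let $Y\in\mathbb R^{2m}$ consist of the two sketches before taking signs. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. For $\mathcal E\subseteq\{\pm1\}^{2m}$ and $t>0$, define
$$\Psi(y)=\sum_{\epsilon\in\mathcal E}\prod_{l=1}^{2m}\chi(\epsilon_ly_l/t).$$
The summands have disjoint supports, so every fourth partial derivative of $\Psi$ is at most $Ct^{-4}$ in absolute value. Also $\Psi(y)\le\mathbf 1[\operatorname{sgn}y\in\mathcal E]$, with equality when all $|y_l|\ge t$.

Replace the columns of the $A_j$ by Gaussian columns, one at a time. Both kinds of column are symmetric with identity covariance, so their moments agree up to order three. Their entries have fourth moments at most $K=\max(k,3)$.

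When replacing column $x$ of $A_j$, write $Y=Y^0+Y^1$, where $Y^0$ does not involve that column and $Y^1$ is linear in it. Let $w_{jx}$ be the sum of the squared norms of the corresponding slices of $u$ and $v$. Each coordinate of $Y^1$ is a multilinear form in one row of each matrix, and its squared coefficients sum to at most $w_{jx}$.

The entries $\zeta_i$ of a row are independent and symmetric. For coefficients $c_i$ independent of that row, expanding the fourth power gives
$$\Big\|\sum_i\zeta_ic_i\Big\|_{L^4}^2\le\sqrt K\,\Big\|\sum_ic_i^2\Big\|_{L^2}\le\sqrt K\sum_i\|c_i\|_{L^4}^2.$$
Applying this once per mode yields $\mathbb E(Y^1_l)^4\le K^Nw_{jx}^2$. By Taylor expansion at $Y^0$, the replacement changes $\mathbb E\Psi(Y)$ by at most $Ct^{-4}(2m)^4K^Nw_{jx}^2$. Since $\sum_xw_{jx}^2\le4\tau$, the total change is at most $C^Nm^5\tau t^{-4}$.

For Gaussian matrices, applying Theorem 4 once per mode gives $\mathbb E|Y_l|^{-4/5}\le9^N$. Thus some $|Y_l|$ is below $t$ with probability at most $2m\,9^Nt^{4/5}$. Consequently,
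$$\Pr_{\rm Gauss}[\operatorname{sgn}Y\in\mathcal E]-\Pr_{\rm HCS}[\operatorname{sgn}Y\in\mathcal E]\le C^N\big(mt^{4/5}+m^5\tau t^{-4}\big).$$
Taking $t^{24/5}=m^4\tau$ and maximizing over $\mathcal E$ proves the theorem. ∎

Theorems 10 and 12 together answer our question.

**Corollary 13.** *Applied to the HCS-SRP hashcodes of $u$ and $v$, the decoder satisfies (12) with probability at least $1-\eta-C^N(m^{10}\tau)^{1/6}$.*

**Remark 14.** The analysis of [3] concerns inputs with bounded coordinates whose mean square is bounded away from zero. Such inputs have $\tau=O(d^{-1/N})$, so for fixed $N$ the extra failure probability vanishes when $m=o(d^{1/(10N)})$. Some flatness assumption is necessary, because the vectors $e_1+te_2$ with $0<t<1$ all have the same HCS-SRP hashcode.

## 5. Limits of HCS-SRP

Throughout this section, $N\ge2$ and $k$ are fixed and $n\to\infty$. All inputs have $\pm1$ coordinates, so they have the smallest possible flatness $\tau=1/n$. Theorem 15 describes the hashcodes of random rank-one inputs. We then use it to bound what any decoder (Theorem 18) or any rehashing (Theorem 19) can achieve.

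### 5.1. Limits on Estimation

Two random sign vectors are *$\rho$-correlated* if their coordinate pairs are independent, with uniform marginals and correlation $\rho$. For $\boldsymbol\alpha\in[0,1]^N$, take independent $\sin(\pi\alpha_j/2)$-correlated pairs $(a_j,b_j)$ of length $n$, and let $\mathcal D_{\boldsymbol\alpha}$ be the law of $(u,v)=(\bigotimes_ja_j,\bigotimes_jb_j)$. Similarly, take independent $\alpha_j$-correlated pairs $(x_j,y_j)$ of length $k$, and let $\mu_{\boldsymbol\alpha}$ be the law of $(\bigotimes_jx_j,\bigotimes_jy_j)$.

We call the tables *balanced* if every bucket of every $h_j$ has at least $n/(2k)$ elements. This has probability $1-o(1)$.

**Theorem 15.** *Under $\mathcal D_{\boldsymbol\alpha}$, we have $\cos\theta\to\prod_j\sin(\pi\alpha_j/2)$ in probability. Given the tables, the law of $(\sigma(u),\sigma(v))$ tends to $\mu_{\boldsymbol\alpha}$ in total variation, uniformly over balanced tables.*

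*Proof.* The first claim is the law of large numbers. The two sketches are $\bigotimes_jA_ja_j$ and $\bigotimes_jA_jb_j$. Given balanced tables, the $Nk$ pairs $((A_ja_j)_l,(A_jb_j)_l)$ are independent. Up to scale, each is a sum of at least $n/(2k)$ independent pairs of signs with correlation $\sin(\pi\alpha_j/2)$. By the central limit theorem and (1), zero entries have vanishing probability, and the signs converge to an $\alpha_j$-correlated pair. ∎

A first consequence is that the collision formula in [3, Section 5.2] does not hold.

**Corollary 16.** *For all large $n$, there are $u,v\in\{\pm1\}^d$ for which the collision probability of an HCS-SRP bit differs from $1-\theta/\pi$ by at least a positive constant depending only on $N$.*

*Proof.* Take every $\alpha_j=1/2$, and average over $\mathcal D_{\boldsymbol\alpha}$. The collision probability tends to $\frac12+2^{-N-1}$. The quantity $1-\theta/\pi$ tends to $\frac12+\frac1\pi\arcsin2^{-N/2}$, which is strictly larger. For $N=3$, the two values are $0.5625$ and about $0.615$. ∎

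**Remark 17.** The proof in [3] uses a dependency graph of degree $N(n-1)$, which counts the entries that differ in exactly one index. Joining all entries that share an index gives degree $n^N-(n-1)^N-1$, which is too large for the central limit theorem used there.

Recalibrating the Hamming distance does not help. Compare $\boldsymbol\alpha=(\frac12,\dots,\frac12)$ with $\boldsymbol\alpha=(2^{-N},1,\dots,1)$. Under either law $\mu_{\boldsymbol\alpha}$, the normalized Hamming distance tends to $(1-2^{-N})/2$ as $k\to\infty$. The corresponding cosines are $2^{-N/2}$ and $\sin(\pi2^{-N-1})$, which differ. Hence no continuous function of the normalized Hamming distance is a consistent estimator.

The next theorem shows that the rate in Corollary 13 is optimal up to logarithmic factors.

**Theorem 18.** *For all large $n$, every estimator that sees the two hashcodes and the tables has a pair $u,v\in\{\pm1\}^d$ on which its error exceeds $\frac15m^{-1/(2N)}$ with probability more than $1/3$.*

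*Proof.* Compare $\boldsymbol\alpha=(0,1,\dots,1)$ with $\boldsymbol\alpha'=(\frac1{2\sqrt k},1,\dots,1)$. The $\chi^2$ divergence of the second law of $(x_1,y_1)$ from the first is $(1+\frac1{4k})^k-1$. Thus $\mu_{\boldsymbol\alpha}$ and $\mu_{\boldsymbol\alpha'}$ are at total variation distance at most $\frac12\sqrt{e^{1/4}-1}<0.27$. By Theorem 15, the two laws of the estimator's input are at distance at most $0.27+o(1)$.

The limiting cosines are $0$ and $\sin\frac\pi{4\sqrt k}\ge\frac1{2\sqrt k}$. Suppose the error were at most $\frac1{5\sqrt k}$ with probability at least $2/3$ on every pair. Thresholding the estimate at $\frac1{4\sqrt k}$ would then distinguish the two laws with advantage at least $\frac13-o(1)$, a contradiction. ∎

### 5.2. Limits on Rehashing

Our decoder reads both hashcodes together, whereas an index must process each one separately. A *rehashing* is a hash function $u\mapsto H(\sigma(u))$, where the random function $H$ may depend arbitrarily on the tables and on $n$. Bit sampling and using the whole hashcode as a key are both examples.

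**Theorem 19.** *Let $0<\theta_1<\theta_2<\pi/2$, and put*
$$\alpha_*=\frac2\pi\arcsin\big((\cos\theta_1)^{1/N}\big),\qquad\beta_*=1-\frac{2\theta_2}\pi,\qquad\rho_*=\frac{N\ln\alpha_*}{\ln\beta_*}.$$
*If a rehashing is $(\theta_1,\theta_2,P_1,P_2)$-sensitive on $\{\pm1\}^d$ for all large $n$, then $P_1\le P_2^{\min\{1,\rho_*\}}$. If $\theta_2=c\theta_1$ and $\theta_1\to0$, then $\rho_*\to\sqrt N/c$.*

*Proof.* Let $K(\boldsymbol\alpha)$ be the collision probability of $H$ on an independent sample from $\mu_{\boldsymbol\alpha}$. By Theorem 15, the collision probability on inputs from $\mathcal D_{\boldsymbol\alpha}$ is $K(\boldsymbol\alpha)+o(1)$.

For each value $z$ of $H$, let $F_z(x_1,\dots,x_N)$ be the indicator of $H(\bigotimes_jx_j)=z$. Fourier expansion on the Boolean cube gives
$$K(\boldsymbol\alpha)=\sum_{S_1,\dots,S_N\subseteq[k]}\Big(\mathbb E_H\sum_z\hat F_z(S_1,\dots,S_N)^2\Big)\prod_j\alpha_j^{|S_j|}.$$
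The coefficients are nonnegative, and they sum to $1$ by Parseval's identity. Hence $K(\boldsymbol\alpha)=\mathbb E\prod_j\alpha_j^{D_j}$ for some random nonnegative integers $D_1,\dots,D_N$.

Fix $\alpha\in(\alpha_*,1)$ and $\beta\in(0,\beta_*)$. With all parameters equal to $\alpha$, the limiting angle is below $\theta_1$. With one parameter equal to $\beta$ and the rest equal to $1$, it is above $\theta_2$. Therefore
$$P_1\le\mathbb E\prod_j\alpha^{D_j}+o(1),\qquad\mathbb E\beta^{D_j}\le P_2+o(1)\quad(j\in[N]).$$
Put $\rho=\min\{1,N\ln\alpha/\ln\beta\}$, so that $\alpha^N\le\beta^\rho$. The inequalities of Hölder and Jensen give
$$\mathbb E\prod_j\alpha^{D_j}\le\prod_j\big(\mathbb E\alpha^{ND_j}\big)^{1/N}\le\prod_j\big(\mathbb E\beta^{D_j}\big)^{\rho/N}\le(P_2+o(1))^\rho.$$
Let $n\to\infty$, and then let $\alpha\to\alpha_*$ and $\beta\to\beta_*$.

Finally, as $\theta_1\to0$, we have $\ln\alpha_*\sim-2\theta_1/(\pi\sqrt N)$ and $\ln\beta_*\sim-2c\theta_1/\pi$. ∎

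In particular, if $c<\sqrt N$ and $\theta_1$ is small enough, then $P_1\le P_2$, and no rehashing is locality sensitive.

## 6. Conclusion

We asked whether HCS-SRP hashcodes determine cosine similarity. For flat inputs and fixed $N$ they do, and the optimal error is $m^{-1/(2N)}$ up to logarithmic factors. The decoder relies on the array structure of the hashcodes, since the Hamming distance is inconsistent and no rehashing regains the sensitivity of SRP. Three questions remain open: whether the logarithmic factors can be removed, whether the prefactor in (12) must grow exponentially with $N$, and how far the condition $\tau=o(m^{-10})$ can be relaxed.
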